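\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\restate}[2]{\medskip\noindent{\bf Theorem~\ref{#1}} {\it #2}}

\title{On the Limits of F-measure Maximization for the Jaccard Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected F-measure of $m$ binary labels can be maximized efficiently from $m^2+1$ parameters of their joint distribution, whereas maximizing the expected Jaccard index is NP-hard. Waegeman et al.\ therefore suggested the F-measure maximizer as a substitute for the Jaccard maximizer. This article determines how good the substitute is, and how much better any algorithm based on the same information can be. We first prove that the Jaccard loss of an F-measure maximizer is at most $3/2$ times the optimal loss, and that its regret is at most $3(1-\delta)^2$, where $\delta$ is the optimal expected F-measure. Both constants are best possible, and the worst-case regret equals the known upper bound $3-2\sqrt2$. We then show that no algorithm using the same parameters can guarantee less than half of this regret. More generally, given the joint law of every $r$ labels together with the number of relevant labels, the best achievable worst-case regret lies between $\frac12(3-2\sqrt2)^r$ and $(3-2\sqrt2)^r$. This follows from a characterization, in terms of polynomial approximation, that holds for every continuous increasing function of the F-measure.
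\end{abstract}

\noindent{\bf Keywords:} F-measure, Jaccard index, regret, lower bounds, label dependence, multi-label classification

\section{Introduction}

The F-measure and the Jaccard index are standard ways of scoring a predicted set of labels, both in multi-label classification and in image segmentation. For a true set $y$ and a prediction $h$, both contained in $[m]=\{1,\ldots,m\}$, they are given by
\[
F(y,h)=\frac{2|y\cap h|}{|y|+|h|},\qquad J(y,h)=\frac{|y\cap h|}{|y\cup h|},
\]
with $0/0=1$.\footnote{This is the convention of \citet{zhang26}. \citet{waegeman14} put $J(\emptyset,\emptyset)=0$; the examples behind our lower bounds are unaffected by this choice. We cite their theorems by the numbers in the arXiv version of October 2013.} Each measure determines the other:
\begin{equation}\label{eq:psi}
J=\psi(F),\qquad 1-F=\psi(1-J),\qquad\text{where }\psi(x)=\frac{x}{2-x}.
\end{equation}

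When the true set $Y$ is random, however, the two measures lead to very different inference problems. The General F-measure Maximizer (GFM) of \citet{dembczynski11} and \citet{waegeman14} maximizes $\E[F(Y,h)]$ in polynomial time under any distribution $P$. It needs only $P(Y=\emptyset)$ and the $m^2$ numbers
\begin{equation}\label{eq:gfm}
p_{is}=P(i\in Y,\ |Y|=s),\qquad i,s\in[m].
\end{equation}
In particular, it needs no information on which labels occur together. Maximizing $\E[J(Y,h)]$ is tractable for independent labels \citep{quevedo12}, but in general it is the Jaccard median problem, which is NP-hard, although it has a polynomial-time approximation scheme \citep{chierichetti10}.

For this reason, \citet[Theorem~3.3]{waegeman14} considered the F-measure as a surrogate for the Jaccard index. They bounded the resulting regret by $1-\delta/2$, where $\delta$ is the optimal expected F-measure. They noted that the bound is loose, and they expected the surrogate to work well when $\delta$ is high. Later, \citet{bertels19} and \citet{eelbode20} showed that $F$ and $J$ differ pointwise by at most $3-2\sqrt2\approx0.1716$, and by at most a factor of two. The best regret bound known to us is that of \citet{zhang26}, who combined \eqref{eq:psi} with Jensen's inequality to obtain
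\begin{equation}\label{eq:zhang}
\frac{\delta(1-\delta)}{2-\delta}\ \le\ 3-2\sqrt2 .
\end{equation}
These arguments compare the two scores of one prediction at a time. They leave open whether a prediction that is optimal for the F-measure can really be this poor.

We show that the bound $\delta(1-\delta)/(2-\delta)$ is exact for $\delta\le2/3$ and can be improved for every $\delta\in(2/3,1)$. The improvement comes from a multiplicative guarantee: GFM approximates the Jaccard median within a factor of exactly $3/2$. As $\delta$ tends to one, the worst-case regret is asymptotic to $3(1-\delta)^2$, whereas \eqref{eq:zhang} is linear in $1-\delta$.

One may still hope that a different algorithm extracts much better Jaccard predictions from the parameters \eqref{eq:gfm}. \citet{zhang26} proved that an exactly calibrated convex surrogate for the Jaccard index has exponential dimension, but this does not say how large the regret must be. Nor does the answer follow from counting parameters, since the same paper reaches any fixed regret with $O(m)$ averages of MinHash features. Our main lower bound shows that no algorithm reading \eqref{eq:gfm} improves the worst-case regret of GFM by more than a factor of two. It also quantifies the value of modeling dependence: every further order of label co-occurrence divides the unavoidable regret by $3+2\sqrt2$, up to the same overall factor of two.

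Section~2 introduces the notions of regret that we use. Section~3 analyzes the F-measure maximizer, and Section~4 treats arbitrary algorithms. Section~5 discusses what remains open. Apart from one short argument, the proofs are collected in an appendix.

\section{The Decision-Theoretic Framework}

Like \citet{waegeman14}, we study inference from exactly known probabilities. An F-measure maximizer $h_F$ is a set that attains $\delta(P)=\max_h\E[F(Y,h)]$. We write $d=1-J$ for the Jaccard distance, which is a metric \citep{levandowsky71}, and put
\[
L(h)=\E[d(Y,h)],\qquad L^*=\min_{h\subseteq[m]}L(h).
\]

\begin{definition}
The Jaccard regret of $h$ is $R_J(h)=L(h)-L^*$. For $\delta\in(0,1]$, the worst-case regret $\rho(\delta)$ is the supremum of $R_J(h_F)$ over all $m$ and all distributions $P$ that have a unique F-measure maximizer and satisfy $\delta(P)=\delta$.
\end{definition}

Uniqueness ensures that our lower bounds do not rest on unfavorable tie-breaking. Our upper bounds hold for every maximizer, unique or not.

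To compare GFM with other algorithms, we fix the information that they receive and place no limit on their running time.

\begin{definition}
For $r\ge1$, the parameters of order $r$ of a distribution $P$ are the numbers
\[
P(I\subseteq Y,\ |Y|=s),\qquad I\subseteq[m],\quad |I|\le r,\quad 0\le s\le m .
\]
A rule of order $r$ is a map $P\mapsto\hat h(P)\subseteq[m]$ that depends on $P$ only through these parameters. For a continuous nondecreasing function $\phi:[0,1]\to\mathbb{R}$, the minimax regret is
\[
M_{m,r}(\phi)=\inf_{\hat h}\ \sup_P\ \Big(\max_{h}\E\big[\phi(F(Y,h))\big]-\E\big[\phi(F(Y,\hat h(P)))\big]\Big),
\]
where the infimum runs over all rules of order $r$. We write $M_r(\phi)=\sup_m M_{m,r}(\phi)$.
\end{definition}

The Jaccard index corresponds to $\phi=\psi$. Since $s\,P(|Y|=s)=\sum_ip_{is}$, the parameters of order one are equivalent to those of GFM.

The quantity $M_{m,r}(\phi)$ is nondecreasing in $m$. Indeed, a rule for $m+1$ labels can be applied to a distribution in which the last label never occurs, and deleting that label from its output cannot decrease $F$.

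\section{The F-measure Maximizer and the Jaccard Index}

We examine the F-measure maximizer in three respects: its loss relative to the optimum, its largest possible regret, and its regret on problems with little noise.

\subsection{The Approximation Ratio}

The pointwise inequalities $1-F\le1-J\le2(1-F)$ give $L(h_F)\le2L^*$. The same factor is obtained by predicting the best set in the support of $P$, which is the classical approximation of a median in a metric space \citep[see][]{chierichetti10}. The true factor for GFM is smaller.

\begin{theorem}\label{thm:ratio}
Under every distribution, every F-measure maximizer satisfies $L(h_F)\le\frac32L^*$. The constant cannot be lowered, even for $m=2$ and a unique maximizer.
\end{theorem}

The following distribution is close to the worst case:
\begin{center}
\begin{tabular}{cc}
$y$ & $P(y)$\\ \hline
$\{1\}$ & 0.66\\
$\{2\}$ & 0.34
\end{tabular}
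\end{center}
Here $h_F=\{1,2\}$, with expected F-measure $2/3$ and Jaccard loss $0.5$, while $\{1\}$ has Jaccard loss $0.34$. The upper bound takes more work. Its proof compares $h_F$ with a Jaccard maximizer and, when their distance lies between $1/3$ and $1/2$, also with predictions of intermediate size.

\subsection{The Worst-Case Regret}

The next result identifies the range in which the bound of \citet{zhang26} is exact.

\begin{theorem}\label{thm:profile}
For all $\delta\in(0,1]$,
\[
\rho(\delta)\ \le\ \min\Big\{\delta,\frac23\Big\}\,\frac{1-\delta}{2-\delta},
\]
and equality holds whenever $\delta\le2/3$.
\end{theorem}

The right-hand side is largest at $\delta=2-\sqrt2$, which lies in the range of equality.

\begin{corollary}\label{cor:worst}
The worst-case Jaccard regret of the F-measure maximizer is $3-2\sqrt2$.
\end{corollary}

Twelve labels suffice to come within $10^{-5}$ of this value. With probability slightly below $10/17$, let $Y$ consist of the first five labels. Otherwise, let it consist of five labels drawn uniformly from the other seven. GFM predicts all twelve labels and obtains a Jaccard index of $5/12$, whereas predicting the first five gives almost $10/17$.

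\subsection{Problems with Little Noise}

For large $\delta$, the regret is of smaller order than the loss itself. This confirms, in a sharp form, the expectation of \citet{waegeman14} that the surrogate is adequate when the signal is strong.

\begin{theorem}\label{thm:noise}
Under every distribution, every F-measure maximizer satisfies $R_J(h_F)\le3(1-\delta(P))^2$. Moreover, $\rho(\delta)/(1-\delta)^2\to3$ as $\delta\to1$.
\end{theorem}

At $\delta=0.95$, for example, the bound is $0.0075$, compared with $0.045$ from \eqref{eq:zhang}. Since $1-\delta(P)\le L^*$, the theorem also gives $L(h_F)\le(1+3L^*)L^*$, so the approximation ratio tends to one with the noise level.

\section{Arbitrary Algorithms Based on Low-Order Parameters}

The previous section concerned one algorithm. We now ask how much of its regret is caused by its input. The answer involves the error of best polynomial approximation,
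\[
\Err_r(\phi)=\min_{\deg q\le r}\ \max_{0\le x\le1}|\phi(x)-q(x)| .
\]

\subsection{An Upper Bound}

\begin{theorem}\label{thm:upper}
For all $m$, $r$ and $\phi$, we have $M_{m,r}(\phi)\le2\Err_r(\phi)$.
\end{theorem}

\begin{proof}
Let $q$ attain $\Err_r(\phi)$. For fixed $h$ and fixed $|y|$, the value $F(y,h)$ is an affine function of the indicator vector of $y$, so $q(F(y,h))$ is a polynomial of degree at most $r$ in that vector. Hence $\E[q(F(Y,h))]$ is determined by the parameters of order $r$. It differs from $\E[\phi(F(Y,h))]$ by at most $\Err_r(\phi)$ for every $h$, so its maximizer has regret at most $2\Err_r(\phi)$.
\end{proof}

\subsection{A Lower Bound for Many Labels}

A rule may use the parameters in an arbitrary nonlinear way, and it need not estimate any expected utility. Nevertheless, it cannot gain more than a factor of two over Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
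For every $r\ge1$ and every continuous nondecreasing $\phi$,
\[
\Err_r(\phi)\ \le\ M_r(\phi)\ \le\ 2\Err_r(\phi).
\]
\end{theorem}

The proof borrows from functional estimation the use of two measures with matching moments \citep{lepski99,cai11}. We place these measures on two blocks of labels whose sizes are so different that no prediction can score on both. Exchanging the measures changes the better block and leaves the parameters as they were.

Taking $r=1$ shows how special the F-measure is: the parameters of GFM permit Bayes-optimal prediction for $\phi(F)$, for all $m$, only if $\phi$ is affine. For the Jaccard index, the approximation error is given by a classical formula of Chebyshev \citep[see][]{achieser56}. For $a>1$, the best uniform approximation of $1/(a-t)$ on $[-1,1]$ by polynomials of degree at most $r$ has error $(a-\sqrt{a^2-1})^r/(a^2-1)$. With $t=2x-1$ we have $\psi(x)=4/(3-t)-1$, and therefore $\Err_r(\psi)=\frac12(3-2\sqrt2)^r$.

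\begin{corollary}\label{cor:jaccard}
For the Jaccard index and every $r\ge1$,
\[
\tfrac12(3-2\sqrt2)^r\ \le\ M_r(\psi)\ \le\ (3-2\sqrt2)^r .
\]
\end{corollary}

Thus every algorithm that reads only the parameters of GFM has worst-case regret above $0.085$. To guarantee a regret of one percent, pairs of labels are not enough, because $M_2(\psi)>0.014$. Triples are enough, because $M_3(\psi)<0.006$.

\subsection{A Lower Bound for a Given Number of Labels}

Theorem~\ref{thm:lower} lets $m$ grow without limit. A second construction shows that the same rate appears with quadratically many labels, and it determines the order needed for exact inference.

\begin{theorem}\label{thm:finite}
Let $r\ge1$. Then $M_{m,r}(\psi)=0$ if and only if $r\ge\lfloor m/2\rfloor$. If $m\ge4(r+1)^2$, then $M_{m,r}(\psi)\ge\frac1{144}(3-2\sqrt2)^r$.
\end{theorem}

In particular, the parameters of GFM always determine a Jaccard maximizer for $m\le3$, and for no larger $m$. Both constructions of this section use just two distributions with equal parameters, so the lower bounds also hold for randomized rules after division by two.

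\section{Discussion}

As a predictor for the Jaccard index, the F-measure maximizer has approximation ratio $3/2$ and worst-case regret $3-2\sqrt2$, and its worst-case regret under low noise is asymptotic to $3(1-\delta)^2$. At least half of the value $3-2\sqrt2$ is caused by the parameters that GFM reads. The finding of \citet{waegeman14} that label co-occurrences need not be modeled therefore fails for every continuous increasing rescaling of the F-measure that is not affine. For the Jaccard index, a guaranteed regret of $\eta$ requires and is achieved by co-occurrences of order $\log(1/\eta)/\log(3+2\sqrt2)+O(1)$.

Three questions remain. We have not determined $\rho(\delta)$ exactly for $2/3<\delta<1$. We have not closed the factor of two in Corollary~\ref{cor:jaccard}. Finally, Theorem~\ref{thm:upper} concerns information only, and we do not claim that its rule is efficient for $r\ge2$.

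Readers who compare these constants with those of other surrogates should note that the worst-case F-measure regret of the Hamming loss minimizer exceeds the value $0.5$ stated in Theorem~3.1 of \citet{waegeman14}. If $Y$ equals $\{1\}$, $\{2\}$ and $\{3\}$ with probabilities $0.49$, $0.49$ and $0.02$, that minimizer is empty and scores zero, while $\{1,2\}$ scores more than $0.65$. Nothing in the present article depends on that theorem.

\section*{Proofs of Theorems}

The upper bounds in Theorems~\ref{thm:ratio} and~\ref{thm:noise} share some notation. Let $h$ be an F-measure maximizer and let $g\ne h$ be any other prediction. For an outcome $y$, put
\[
u=d(y,h),\qquad v=d(y,g),\qquad \sigma=d(g,h)\in(0,1].
\]
The triangle inequality gives
\begin{equation}\label{eq:triangle}
|u-v|\le\sigma\le u+v .
\end{equation}
By \eqref{eq:psi} and the optimality of $h$,
\begin{equation}\label{eq:gamma}
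\Gamma:=F(y,g)-F(y,h)=\psi(u)-\psi(v)=\frac{2(u-v)}{(2-u)(2-v)},\qquad \E[\Gamma]\le0 .
\end{equation}

\restate{thm:ratio}{Under every distribution, every F-measure maximizer satisfies $L(h_F)\le\frac32L^*$. The constant cannot be lowered, even for $m=2$ and a unique maximizer.}

\begin{proof}
Let $Y=\{1\}$ with probability $p\in(1/2,2/3)$ and $Y=\{2\}$ otherwise. The unique F-measure maximizer is $\{1,2\}$, with loss $1/2$, and $L^*=1-p$. The ratio tends to $3/2$ as $p\to2/3$.

For the upper bound, we construct a multiplier $\lambda$, depending only on $|y|$, such that $\E[\lambda\Gamma]\le0$ and, for every $y$,
\begin{equation}\label{eq:certificate}
2u-3v\le\lambda\Gamma .
\end{equation}
Taking expectations then gives $2L(h)\le3L(g)$. Put $K=4-2\sigma\ge2$.

\medskip\noindent\emph{Case 1: $\sigma\notin(1/3,1/2)$.}
Take $\lambda=K$. The function $f(u,v)=2u-3v-K(\psi(u)-\psi(v))$ is convex in $v$. By \eqref{eq:triangle}, it suffices to prove $f\le0$ at $v=|u-\sigma|$ and at $v=\min\{1,u+\sigma\}$. There are four possibilities.

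(a) If $v=u-\sigma\ge0$, then $f$ is decreasing in $u$ because $\psi$ is convex, and $f(\sigma,0)=0$.

(b) If $v=\sigma-u\ge0$, then $(2-u)(2-v)=K+uv$, so
\[
f=-v+\frac{2(u-v)uv}{K+uv}\le0 .
\]

(c) Let $v=1$ and $u\ge1-\sigma$. Here $f=1+2K-2(2-u)-2K/(2-u)$. If $\sigma>3/5$, then $K<14/5$, and the inequality of arithmetic and geometric means gives $f\le2(\sqrt K-1)^2-1<0$. If $\sigma\le3/5$, then $(2-u)^2\le(1+\sigma)^2\le K$, so $f$ is nonincreasing in $u$. Hence
\[
f\le f(1-\sigma,1)=-\frac{(1-2\sigma)(1-3\sigma)}{1+\sigma}\le0 .
\]

(d) If $v=u+\sigma\le1$, then $f=-u-3\sigma+2K\sigma/((2-u)(2-u-\sigma))$ is convex in $u\in[0,1-\sigma]$. It equals $-\sigma$ at $u=0$, and the other endpoint is covered by (c).

\medskip\noindent\emph{Case 2: $\sigma\in(1/3,1/2)$.}
Now $g$ and $h$ are nonempty and $K>3$. We measure sizes in units of $N=|g\cup h|$:
\[
a=\frac{|g\setminus h|}N,\quad b=\frac{|h\setminus g|}N,\quad k=\frac{|h|}N=1-a,\quad l=\frac{|g|}N=1-b,\quad s=\frac{|y|}N .
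\]
Thus $a+b=\sigma$ and $k+l=K/2$. Let $e=k-l=b-a$ if $|h|-|g|\ge2$, and let $e=0$ otherwise.

\smallskip\noindent\emph{Step 1: the multiplier.}
We find $\lambda$ with $\E[\lambda\Gamma]\le0$ and
\begin{equation}\label{eq:lambda}
K(1-v/2)\ \le\ \lambda\ \le\ \min\big\{K+2e^2(s-l),\ 15/4\big\}.
\end{equation}
If $e=0$, take $\lambda=K$. Otherwise, put $\theta=1/(|h|-|g|)$ and $k'=k-1/N$, so that $k'-l\ge e/2$. The vector $(1-\theta)\mathbf 1_h+\theta\mathbf 1_g$ lies in $[0,1]^m$ and has the integer sum $|h|-1$. It is therefore a convex combination of indicator vectors of sets of size $|h|-1$. Since $F(y,\cdot)$ is linear on sets of a fixed size, the corresponding average of their F-measures is
\[
\frac{(1-\theta)(s+k)F(y,h)+\theta(s+l)F(y,g)}{s+k'}=F(y,h)+\theta\,w(s)\,\Gamma,\qquad w(s)=\frac{s+l}{s+k'} .
\]
Optimality of $h$ gives $\E[w(s)\Gamma]\le0$. With $C=2e^2(l+k')^2/(k'-l)$, define
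\[
\lambda=\big(K-Cw(l)\big)+Cw(s)=K+2e^2(s-l)\,\frac{l+k'}{s+k'} .
\]
Using $k'-l\ge e/2$ and $l\le1-e$, we obtain
\[
Cw(l)=4e^2l\Big(1+\frac{2l}{k'-l}\Big)\le4el(e+4l)\le4e(1-e)+12e(1-e)^2\le1+\frac{16}9<K .
\]
So $\lambda$ is a nonnegative combination of $1$ and $w(s)$, and $\E[\lambda\Gamma]\le0$.

The second expression for $\lambda$ shows that $\lambda\le K+2e^2(s-l)$, whatever the sign of $s-l$. It also shows that $\lambda\le K+2e^2(l+k)\le K(1+\sigma^2)$. The last quantity increases with $\sigma$ on $[1/3,1/2]$, and equals $15/4$ at $\sigma=1/2$. For the lower bound, note that $\lambda\ge K$ if $s\ge l$. If $s<l$, then $|y|\ge|y\cap g|\ge(1-v)|g|$ gives
\[
w(s)\ge w(l)\,\frac{s+l}{2l}\ge w(l)(1-v/2),
\]
and the first expression for $\lambda$ completes the proof of \eqref{eq:lambda}.

\smallskip\noindent\emph{Step 2: outcomes with $u\ge v$.}
Since $u-v\le1/2$, we have $2u-3v\le2(u-v)(1-v)$. By \eqref{eq:triangle}, $2-u\le2-\sigma+v\le(2-\sigma)(1+v)$, so $2(1-v)(2-u)\le K$. Therefore
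\[
2u-3v\le\frac{K(u-v)}{2-u}=K(1-v/2)\,\Gamma\le\lambda\Gamma .
\]

\smallskip\noindent\emph{Step 3: outcomes with $u<v$.}
Put $\tau=v-u\in(0,1/2)$ and $j=1-v=J(y,g)$. Inequality \eqref{eq:certificate} is now equivalent to $\lambda\le\Lambda$, where
\[
\Lambda=\frac{(1+2\tau-j)(1+j+\tau)(1+j)}{2\tau}.
\]
Expanding the product gives
\[
\frac{2\Lambda}{1+j}=\frac{1-j^2}{\tau}+2\tau+3+j=6+\frac{u\,(1+j-2\tau)}{\tau}.
\]
If $j\ge1/4$, the last form yields $\Lambda\ge3(1+j)\ge15/4$. If $j<1/4$ and $\tau\le1/4$, the middle form is decreasing in $\tau$, hence at least $15/2+j-4j^2\ge15/2$. Again $\Lambda\ge15/4$. By \eqref{eq:lambda}, we may thus assume $j<1/4<\tau$.

Let $W=|y\cup h|/N\ge k$. Since $J(y,h)=j+\tau$ and $|y\cap g|=j|y\cup g|$,
\begin{equation}\label{eq:refined}
\tau W=\frac{|y\cap h|-|y\cap g|}N+j\,\frac{|y\cup g|-|y\cup h|}N\le b+ja .
\end{equation}
Put $x=\tau/(1+j)$. Then $s+k=W(1+j+\tau)\le(b+ja)(1+1/x)$. As $s-l=s+k-K/2$, the bound \eqref{eq:lambda} gives
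\[
2\lambda\le2K(1-e^2)+4e^2(b+ja)(1+1/x).
\]
On the other hand,
\[
2\Lambda=(1+1/x)\big(1+2\tau+j(2\tau-j)\big)\ge(1+1/x)(1+2x+j/4).
\]
We have $4e^2a\le1/4$, because $e>0$ implies $e<1/2$ and $a<1/4$. Consequently,
\[
2(\Lambda-\lambda)\ \ge\ \Phi(x):=(1+1/x)(1+2x-4e^2b)-2K(1-e^2).
\]
To show that $\Phi(x)\ge0$, we use the following inequality, valid for $0<t\le1/2$:
\begin{equation}\label{eq:cubic}
(1+1/t)(1+2t)-2K\ \ge\ 4(\sigma-t)-4t^2(1-2t).
\end{equation}
It holds because the difference between its two sides is $(1-2t)^3(1+t)/t$.

Suppose first that $e=0$, so that $|h\setminus g|\le|g\setminus h|+1$. If $a=0$, then $\sigma=1/N$, which does not lie in $(1/3,1/2)$. Hence $|g\setminus h|\ge1$, which implies $b\le2a$ and $a\ge\sigma/3$. By \eqref{eq:refined}, $x\le\tau\le(\sigma-3a/4)/(1-a)$. Therefore
\[
\sigma-x\ \ge\ \frac{a(3/4-\sigma)}{1-a}\ \ge\ \frac{\sigma(3/4-\sigma)}3\ \ge\ \frac1{24}\ >\ \frac1{27}\ \ge\ x^2(1-2x),
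\]
and \eqref{eq:cubic} gives $\Phi(x)\ge0$.

Suppose finally that $e>0$. Then $a<b$, and \eqref{eq:refined} gives $x\le\beta:=b/k$, where $e\le b\le\beta\le\sigma$. Since $4e^2b\le1/2$, the function $\Phi$ is nonincreasing on $(0,1/2]$, so $\Phi(x)\ge\Phi(\beta)$. From \eqref{eq:cubic} and $K/2-(1+1/\beta)b=1-2b\ge1-2\beta$, we obtain
\[
\Phi(\beta)/4\ \ge\ (\sigma-\beta)-(\beta-e)(\beta+e)(1-2\beta).
\]
The terms on the right satisfy
\[
\sigma-\beta=\frac{a(1-\sigma)}k\ge\frac a{2k},\qquad
\beta-e=\frac{a(1+e)}k\le\frac{3a}{2k},\qquad
(\beta+e)(1-2\beta)\le2\beta(1-2\beta)\le\frac14 .
\]
Hence $\Phi(\beta)\ge0$, which proves \eqref{eq:certificate} in the last case.
\end{proof}

\restate{thm:profile}{For all $\delta\in(0,1]$, we have $\rho(\delta)\le\min\{\delta,2/3\}(1-\delta)/(2-\delta)$, and equality holds whenever $\delta\le2/3$.}

\begin{proof}
Jensen's inequality gives $\E[J(Y,h_F)]\ge\psi(\delta)$, and $J\le F$ gives $\E[J(Y,g)]\le\delta$ for every $g$. This is the argument of \citet{zhang26} for the bound $\delta-\psi(\delta)=\delta(1-\delta)/(2-\delta)$. In addition, Theorem~\ref{thm:ratio} gives
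\[
R_J(h_F)\le\frac{L(h_F)}3\le\frac{1-\psi(\delta)}3=\frac23\cdot\frac{1-\delta}{2-\delta}.
\]

For the lower bound, first let $\delta\le2/3$ be rational, and write $\delta=2n/(2n+N)$ with integers $N\ge n\ge1$. Split $m=n+N$ labels into a set $A$ of size $n$ and a set $B$ of size $N$. Fix $p\in(\delta/2,\delta)$. Let $Y=A$ with probability $p$, and otherwise let $Y$ be a uniformly random $n$-element subset of $B$.

The marginal probability $p_i$ equals $p$ on $A$ and $(1-p)n/N$ on $B$. Both values exceed $\delta/2$, since $(1-\delta)n/N=\delta/2$. Because $|Y|=n$ always, every prediction $h$ satisfies
\[
(n+|h|)\big(\E[F(Y,h)]-\delta\big)=\sum_{i\in h}(2p_i-\delta)-\delta n .
\]
The right-hand side vanishes for $h=[m]$ and is negative for every other $h$. So $[m]$ is the unique F-measure maximizer and $\delta(P)=\delta$. Its Jaccard index is always $\psi(\delta)$, while $\E[J(Y,A)]=p$. Letting $p\to\delta$ proves the claim.

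For irrational $\delta<2/3$, apply this construction to a rational $\delta_0\in(\delta,2/3]$, and replace $Y$ by $\emptyset$ with probability $1-\delta/\delta_0$. The expected scores of all nonempty predictions are multiplied by $\delta/\delta_0$. For $\delta_0$ close to $\delta$, the empty prediction scores less than $\delta$, so $[m]$ remains the unique maximizer and $\delta(P)=\delta$. Now let $p\to\delta_0$ and then $\delta_0\to\delta$.
\end{proof}

\restate{thm:noise}{Under every distribution, every F-measure maximizer satisfies $R_J(h_F)\le3(1-\delta(P))^2$. Moreover, $\rho(\delta)/(1-\delta)^2\to3$ as $\delta\to1$.}

\begin{proof}
Write $\epsilon=1-\delta(P)=\E[\psi(u)]$ and $z=\psi(\sigma/2)\le1/3$, so that $\sigma=4z/(1+z)$. Put
\[
\Pi=(1+\psi(u))(1+\psi(v))=\frac4{(2-u)(2-v)},\qquad X=\frac{\psi(u)+\psi(v)}2=\psi(u)-\frac\Gamma2 .
\]
The inequality of arithmetic and geometric means, together with $u+v\ge\sigma$, gives $(1+z)^2\le\Pi\le(1+X)^2$. Thus $z\le X\le1$, and
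\[
0\le\Pi-(1+z)^2\le(X-z)(2+X+z)\le(3+z)(X-z).
\]
By \eqref{eq:gamma}, $\Pi(u-v)=2\Gamma$. Since $v-u\le\sigma$, it follows that
\begin{align*}
(1+z)^2(u-v)&=2\Gamma+(v-u)\big(\Pi-(1+z)^2\big)\\
&\le\Big(2-\frac{\sigma(3+z)}2\Big)\Gamma+\sigma(3+z)\big(\psi(u)-z\big).
\end{align*}
The coefficient of $\Gamma$ is a positive constant. Taking expectations yields
\[
L(h)-L(g)\le\frac{4(3+z)}{(1+z)^3}\;z(\epsilon-z)\le12\cdot\frac{\epsilon^2}4=3\epsilon^2 .
\]

For the lower bound, fix $c\in(1,4)$, let $\epsilon$ be small, and put $m=\lfloor1/(2\epsilon)\rfloor$. Give the sets $[m-1]$, $[m]$ and $\{m\}$ probabilities $p$, $q$ and $w$, determined by
\[
p+q+w=1,\qquad p-q=cw,\qquad \frac p{2m-1}+w\,\frac{m-1}{m+1}=\epsilon .
\]
Then $w=\epsilon/2+O(\epsilon^2)$, so for small $\epsilon$ this is a distribution with $w\le1/m$ and $m\ge4$. The third equation states that $\E[F(Y,[m])]=1-\epsilon$.

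Adding a missing label $i<m$ to a prediction raises its F-measure by at least $1/(2m)$ on the first two outcomes, and lowers it by at most $1/3$ on the third. As $(1-w)/(2m)>w/3$, only $[m-1]$ and $[m]$ can be maximizers. The advantage of $[m]$ over $[m-1]$ is $2w/(m+1)-cw/(2m-1)$, which is positive for large $m$ because $c<4$. Hence $[m]$ is the unique maximizer, and
\[
R_J([m])\ge L([m])-L([m-1])=\frac{p-q-w}m=(c-1)\epsilon^2+O(\epsilon^3).
\]
Letting $\epsilon\to0$ and then $c\to4$ completes the proof.
\end{proof}

The last two proofs use a standard duality. For a compact set $T\subseteq[0,1]$, let $\Err_r(\phi;T)$ be the error of best uniform approximation of $\phi$ on $T$ by polynomials of degree at most $r$. Then there are probability measures $\mu_+$ and $\mu_-$ on $T$, with equal moments of orders $0,\ldots,r$, such that
\begin{equation}\label{eq:duality}
V_+-V_-=2\Err_r(\phi;T),\qquad\text{where }V_\pm=\int\phi\,\mathrm{d}\mu_\pm .
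\end{equation}
This is trivial if the error is zero. Otherwise, the Hahn--Banach and Riesz theorems provide a signed measure of total variation one that annihilates these polynomials and integrates $\phi$ to $\Err_r(\phi;T)$. Its positive and negative parts have mass $1/2$ each, and we double them.

\restate{thm:lower}{For every $r\ge1$ and every continuous nondecreasing $\phi$, we have $\Err_r(\phi)\le M_r(\phi)\le2\Err_r(\phi)$.}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, subtract a constant so that $\phi(0)=0$, and take $\mu_\pm$ from \eqref{eq:duality} with $T=[0,1]$.

We use two disjoint blocks of labels. Block $i\in\{1,2\}$ consists of $n_i$ groups, where $n_1=n$ and $n_2=n^3$. Each group contains one main label and $n$ spare labels. Let $A_i$ be the set of main labels of block $i$.

For a probability measure $\mu$ on $[0,1]$, define a distribution $Q_i(\mu)$ as follows. Draw $\xi$ from $\mu$. Then, independently in each group of block $i$, select the main label with probability $\xi$, and a uniformly random spare label otherwise. The selected labels form $Y$, so $|Y|=n_i$.

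The probability that $I\subseteq Y$ is zero if $I$ has a label outside block $i$ or two labels in one group. Otherwise it is the integral of a polynomial in $\xi$ of degree $|I|$. Hence $Q_i(\mu_+)$ and $Q_i(\mu_-)$ have the same parameters of order $r$, and so do
\[
P_1=\tfrac12Q_1(\mu_+)+\tfrac12Q_2(\mu_-)\qquad\text{and}\qquad P_2=\tfrac12Q_1(\mu_-)+\tfrac12Q_2(\mu_+).
\]

In what follows, $o(1)$ refers to $n\to\infty$ and is uniform in the prediction. Under $Q_i(\mu)$, the value $F(Y,A_i)$ is the fraction of groups that select their main label, so $\E|F(Y,A_i)-\xi|\le n^{-1/2}$. By uniform continuity of $\phi$, the prediction $A_i$ has expected utility $V_+/2+o(1)$ under $P_i$.

Now let $h$ be arbitrary and put $\alpha=|h\cap A_i|$. Under $Q_i(\mu)$, let $Z$ and $Z'$ count the main and the spare labels in $Y\cap h$. Given $\xi$, the variable $Z$ is binomial with parameters $\alpha$ and $\xi$. Also $\E[Z']\le|h|/n$. Since $2\alpha\le n_i+|h|$,
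\[
\E\big[(F(Y,h)-\xi)_+\big]\le\frac{2\,\E|Z-\alpha\xi|+2\,\E[Z']}{n_i+|h|}\le\frac1{\sqrt n}+\frac2n .
\]
As $\phi$ is nondecreasing and uniformly continuous, the expected utility of $h$ under $Q_i(\mu)$ is at most $\int\phi\,\mathrm{d}\mu+o(1)$.

If $|h|\le n^2$, then $F(Y,h)\le2/n$ for all outcomes from block 2, so $h$ has expected utility at most $V_-/2+o(1)$ under $P_2$. If $|h|>n^2$, then $F(Y,h)\le2/n$ for all outcomes from block 1, and the same bound holds under $P_1$. A rule of order $r$ returns the same $h$ for $P_1$ and $P_2$. Under one of them, its regret is therefore at least $(V_+-V_-)/2-o(1)=\Err_r(\phi)-o(1)$.
\end{proof}

\restate{thm:finite}{Let $r\ge1$. Then $M_{m,r}(\psi)=0$ if and only if $r\ge\lfloor m/2\rfloor$. If $m\ge4(r+1)^2$, then $M_{m,r}(\psi)\ge\frac1{144}(3-2\sqrt2)^r$.}

\begin{proof}
Put $n=\lfloor m/2\rfloor$, and suppose first that $r\ge n$. If $|y|\le r$, then $P(y)=P(y\subseteq Y,\ |Y|=|y|)$ is one of the parameters. Otherwise the complement of $y$ has at most $r$ elements, and inclusion--exclusion gives
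\[
P(y)=\sum_{I\subseteq[m]\setminus y}(-1)^{|I|}\,P(I\subseteq Y,\ |Y|=|y|).
\]
The parameters thus determine $P$, and $M_{m,r}(\psi)=0$.

Now let $r<n$, and put $T=\{0,1/n,\ldots,1\}$ and $\eta=\Err_r(\psi;T)$. We claim that
\begin{equation}\label{eq:grid}
M_{m,r}(\psi)\ge\eta/18 .
\end{equation}
By monotonicity in $m$, we may assume $m=2n$. Write $A=[n]$ and $U=[2n]$, and take $\mu_\pm$ and $V_\pm$ from \eqref{eq:duality} with $\phi=\psi$.

To define $Q_\pm$, draw $\xi$ from $\mu_\pm$. Then let $Y$ consist of a uniformly random subset of $A$ of size $n\xi$ and an independent uniformly random subset of $U\setminus A$ of size $n(1-\xi)$. We have $|Y|=n$ and $J(Y,A)=\psi(\xi)$. Given $\xi$, the probability that $I\subseteq Y$ is a polynomial in $\xi$ of degree $|I|$. So $Q_+$ and $Q_-$ have the same parameters of order $r$.

Let $\bar V=(V_++V_-)/2$, and let $Q_0$ put mass $1-\bar V$ on $A$ and mass $\bar V$ on $U\setminus A$. Define $P_\pm$ as the following mixture:
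\begin{center}
\begin{tabular}{lc}
component & weight\\ \hline
$Y=A$ & $4/9$\\
$Y=U$ & $4/9$\\
$Y\sim Q_0$ & $1/18$\\
$Y\sim Q_\pm$ & $1/18$
\end{tabular}
\end{center}
Again $P_+$ and $P_-$ have the same parameters of order $r$. Since $J(y,U)=1/2$ whenever $|y|=n$, under $P_\pm$ we have
\begin{equation}\label{eq:flip}
L(U)-L(A)=(V_\pm-\bar V)/18=\pm\eta/18 .
\end{equation}

We show next that no other prediction helps. For any $h$, put $x=|h\cap A|/n$ and $z=|h\setminus A|/n$. Then
\[
d(A,h)=\frac{(1-x)+z}{1+z},\qquad d(U,h)=\frac{(1-x)+(1-z)}2,
\]
and hence
\[
d(A,h)+d(U,h)-\frac12=(1-x)\Big(\frac1{1+z}+\frac12\Big)+\frac{z}{1+z}\cdot\frac{1-z}2 .
\]
Let $h^\circ=A$ if $z\le1/2$, and $h^\circ=U$ otherwise. In both cases the last expression is at least $d(h,h^\circ)/4$, while $d(A,h^\circ)+d(U,h^\circ)=1/2$. Applying the triangle inequality to the last two components of the mixture, we find under both $P_+$ and $P_-$ that
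\[
L(h)-L(h^\circ)\ge\frac49\cdot\frac{d(h,h^\circ)}4-\frac19\,d(h,h^\circ)=0 .
\]
By \eqref{eq:flip}, $h$ therefore has regret at least $\eta/18$ under one of the two distributions. This proves \eqref{eq:grid}.

It remains to bound $\eta$. Let $q$ attain $\Err_r(\psi;T)$, and consider
\[
f(t)=(2-t)\big(\psi(t)-q(t)\big)=t-(2-t)q(t),
\]
a polynomial of degree at most $r+1$. If $\eta=0$, then $f$ has $n+1\ge r+2$ zeros and vanishes identically, which contradicts $f(2)=2$. Hence $M_{m,r}(\psi)>0$ whenever $r<n$.

Finally, let $m\ge4(r+1)^2$, so that $n\ge2(r+1)^2$. We pass from the grid to the interval in the manner of \citet{ehlich64}. With $\|\cdot\|$ denoting the maximum norm on $[0,1]$, Markov's inequality for polynomials gives $\|f'\|\le2(r+1)^2\|f\|$. Every point of $[0,1]$ is within $1/(2n)$ of $T$, where $|f|\le2\eta$. Thus $\|f\|\le2\eta+\|f\|/2$, and
\[
\tfrac12(3-2\sqrt2)^r=\Err_r(\psi)\le\|\psi-q\|\le\|f\|\le4\eta .
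\]
Together with \eqref{eq:grid}, this gives the stated bound.
\end{proof}

\end{document}
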